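# How Much Order? Counting the Conservation Laws of Game Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservation laws help to predict multi-agent learning that does not converge. Nagarajan, Balduzzi and Piliouras (2020) proved that Follow-the-Regularized-Leader (FTRL) has such a law in every network constant-sum game with charges that has an interior equilibrium. We determine how many laws there are. For every such game and almost every choice of analytic regularizers, the number of independent analytic laws near the equilibrium is exactly $d-r+c+e$. Here $d$ is the dimension of the strategy space, $r$ is the rank of the game and $c$ is the number of its nontrivial components. The term $e$ counts certain components of rank four, mixing cooperation and competition, each of which carries one further local law. For arbitrary finite games, we also classify the laws given by a single formula valid for all regularizers.

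## 1. Introduction

Algorithms that are trained against each other need not converge, and an equilibrium then says little about their behavior. A conservation law remains informative, because it confines each trajectory to a level set.

Mertikopoulos et al. (2018) found such a law for FTRL in network zero-sum games. Theorem 1 of Nagarajan et al. (2020) extends it to agents with charges of either sign, and their Theorem 2 adds linear laws for layered symmetric networks. Legacci et al. (2024) obtained a law of the same form, with positive weights, in harmonic games. Hamiltonian formulations explain the origin of the laws in network games (Hofbauer, 1996; Alishah & Duarte, 2015; Bailey & Piliouras, 2019; Ota & Fujimoto, 2025).

These results bound the number of laws from below. They leave open whether a network, perhaps through its symmetries, has others. This leads to our question: *How many conservation laws does a game have?*

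**Our approach.** To exclude further laws we use Poincaré's (1892) idea that resonances obstruct first integrals. Siegel (1941) and Moser (1955) showed that small changes of a Hamiltonian can destroy its additional analytic integrals; see also Pérez-Marco (2003). Those arguments may perturb the Hamiltonian freely. Here the game is fixed, and may be degenerate or highly symmetric. Only the regularizers vary, and each involves a single agent. Mixed charges also move the eigenvalues off the imaginary axis.

We first show that, in a connected network, each agent typically takes part in every linear mode. We then follow a family of periodic orbits to complex amplitudes, where resonances are plentiful in all but one case. In that case a convergence argument of Moser (1958) produces an extra law.

**Our setting.** We study all network constant-sum games with charges that have an interior equilibrium. Agents may use different regularizers. We count laws that are analytic near the equilibrium, which includes every law analytic on the whole interior of the strategy space.

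**Our results.** Firstly, in any finite game, a linear system in the payoffs determines the laws that hold for all regularizers at once (Theorem 1). This contains the laws of Nagarajan et al. (2020) and Legacci et al. (2024), gives new ones, and has a converse. Secondly, our main result replaces the existence statement of Nagarajan et al. (2020) by an exact count, with no additional assumption on the game (Theorem 2). To our knowledge, no matching upper bound was known. Finally, we show that rank, rather than symmetry, decides when their periodicity theorem holds (Theorem 10).

## 2. Preliminaries

This section fixes coordinates and defines "almost every regularizer".

### 2.1. Network Zero-Sum Games with Charges

In a finite game, agent $i\in V$ has actions $0,\dots,d_i$, and we put $d=\sum_i d_i$. We record her mixed strategy $x_i$ by $p_i=(x_{i1},\dots,x_{id_i})$. If $v_{ia}$ is the expected payoff of action $a$, let $\bar v_i(p)=(v_{ia}-v_{i0})_{a\ge1}$.

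**Definition 1.** A *network constant-sum game with charges* $\lambda_i\ne0$ has utilities $\sum_{j\ne i}x_i^TA^{ij}x_j$, where each matrix $\lambda_iA^{ij}+\lambda_j(A^{ji})^T$ has all its entries equal.

Let $B$ be the $d\times d$ matrix with zero diagonal blocks and
$$B^{ij}_{ab}=A^{ij}_{ab}-A^{ij}_{a0}-A^{ij}_{0b}+A^{ij}_{00}.$$
Let $\Lambda$ multiply block $i$ by $\lambda_i$. Then $\Lambda B$ and $J=B\Lambda^{-1}$ are skew-symmetric. If $p^*$ is an interior Nash equilibrium, then $\bar v(p)=B(p-p^*)$.

The *rank* of the game is the even number $r=\operatorname{rank}B$. Join $i$ and $j$ when $B^{ij}\neq0$. A *component* is a connected component of this graph with at least one edge. We write $c$ for the number of components and $r_C$ for the rank of a component $C$.

### 2.2. Follow the Regularized Leader

A regularizer $h_i$ is a continuous, strongly convex function on the simplex. We call it analytic if it is real-analytic in the interior. Let $y_i$ be the vector of cumulative payoffs, and put
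$$z_{ia}=y_{ia}-y_{i0},\qquad \phi_i(z_i)=\max_{p_i}\{\langle z_i,p_i\rangle-h_i(p_i)\}.$$
The dynamics are
$$\dot z_i=\bar v_i(p),\qquad p_i=\nabla\phi_i(z_i).\tag{FTRL}$$
For a game as in Definition 1 with an interior equilibrium $p^*$, define the *energies*
$$H_C(z)=\sum_{i\in C}\lambda_i\big(\phi_i(z_i)-\langle z_i,p_i^*\rangle\big),\qquad H=H_V.$$
The function $H$ is the invariant of Nagarajan et al. (2020), and (FTRL) reads $\dot z=J\nabla H$.

An *analytic law* is a real-analytic function near $\nabla h(p^*)$ that is constant along trajectories. Laws are *independent* if their differentials are linearly independent on a dense subset of a neighborhood of that point. Let $N(h)$ be the largest number of independent analytic laws.

### 2.3. Typical Regularizers

Fix any profile $h^0$ of analytic regularizers, for example negative entropies. Let $\mathcal E$ be the separable Banach space of profiles of real power series $g_i(p_i)=\sum_\alpha g_{i\alpha}p_i^\alpha$, with norm $\sum|g_{i\alpha}|2^{|\alpha|}$. We consider the strongly convex profiles $h=h^0+g$. They form an open set.

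**Definition 2.** A set of profiles is *negligible* if it is covered by countably many zero sets of analytic functions, each defined and not identically zero on a connected open set. A property holds for *almost every* $h$ if it fails only on a negligible set.

Negligible sets are meagre. They also have probability zero if the $g_{i\alpha}$ are independent and uniform on $[-\delta3^{-|\alpha|},\delta3^{-|\alpha|}]$, with $\delta$ small. Indeed, every zero of an analytic $P\not\equiv0$ lies in one of the countably many sets $\{P'=0,\ \partial P'/\partial g_{i\alpha}\ne0\}$, where $P'$ is a partial derivative of $P$ of order at least zero. Such a set meets each line in the direction $g_{i\alpha}$ in a countable set, so Fubini's theorem applies.

## 3. Invariant Functions and Their Number

We first treat laws given by a formula, and then turn to all analytic laws.

### 3.1. Constants of Motion

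In an arbitrary finite game, call $(\omega,\beta)\in\mathbb R^V\times\mathbb R^d$ *balanced* if
$$\sum_i\langle\omega_ip_i-\beta_i,\bar v_i(p)\rangle=0\quad\text{for all }p.\tag{1}$$
The left side is affine in each $p_i$, so it suffices to check pure profiles.

A *formula of order $k$* is a $C^1$ function of $z$ and of $\phi_i,\nabla\phi_i,\dots,\nabla^k\phi_i$ for $i\in V$, viewed as independent variables. Here $\nabla\phi_i$ ranges over the open simplex and $\nabla^2\phi_i$ over positive definite matrices. The formula is *universal* if, for all analytic regularizers, it is conserved while play is fully mixed.

**Theorem 1.** *In every finite game, each balanced pair gives a function*
$$H_{\omega,\beta}=\sum_i\omega_i\phi_i(z_i)-\langle\beta,z\rangle$$
*that is conserved for all regularizers. Conversely, if no $\bar v_i$ vanishes identically, every universal formula is a function of the $H_{\omega,\beta}$.*

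*Proof.* The time derivative of $H_{\omega,\beta}$ is the left side of (1).

For the converse, note that all admissible values of $z_i,\phi_i,\dots,\nabla^{k+1}\phi_i$ occur for some polynomial regularizer. To construct it, take a local Legendre transform and its Taylor polynomial, of degree $\max(2,k+1)$, at $\bar p_i=\nabla\phi_i$. Adding a large multiple of $\|p_i-\bar p_i\|^{2k+4}$ makes it strongly convex on the simplex. A universal formula $F$ therefore satisfies the identity
$$\sum_i\Big(\langle\partial_{z_i}F,\bar v_i\rangle+\sum_{j=0}^k\big\langle\partial F/\partial(\nabla^j\phi_i),\ \nabla^{j+1}\phi_i[\bar v_i]\big\rangle\Big)=0.$$

Suppose $k\ge1$. The tensor $\nabla^{k+1}\phi_i$ occurs in only one term and varies over an open set. Contraction with a nonzero vector maps symmetric $(k+1)$-tensors onto symmetric $k$-tensors. Hence $\partial F/\partial(\nabla^k\phi_i)=0$ on the dense set where $\bar v_i\neq0$, and so everywhere.

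By induction, $F$ depends only on $(z,\phi)$. The identity now says that $(\partial_\phi F,-\partial_zF)$ is balanced at every point. Thus $F$ is constant on each affine subspace on which all the $H_{\omega,\beta}$ are constant. □

**Remark 1.** The pair $(\lambda,\Lambda p^*)$ gives the law of Nagarajan et al. (2020), and its restriction to a component gives $H_C$. Harmonic games (Legacci et al., 2024) are those with a balanced pair in which every $\omega_i>0$ and every $\beta_i/\omega_i$ is interior. The converse is in the spirit of the completeness results of Marcotte et al. (2023) for gradient flows.

**Remark 2.** Allowing arbitrary signs gives new laws even in harmonic games. Take three agents with two actions each, and put $\pi_i=p_i-\beta_i/\omega_i$. Comparing degrees in (1) gives $(\omega_i\bar v_i)_i=\pi\times(a+D\pi)$ for some vector $a$ and diagonal matrix $D$. Orthogonality to $a+D\pi$ is a second identity of the form (1). It is independent of the first unless $\bar v\equiv0$.

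### 3.2. Dimensionality Reduction & the Exact Count

From now on the game is as in Definition 1 and has an interior equilibrium $p^*$. The pairs $(0,\beta)$ with $B^T\beta=0$ give $d-r$ independent *linear laws*. For replicator dynamics, their level sets are the symplectic leaves of Alishah & Duarte (2015).

**Definition 3.** A component is *exceptional* at an interior equilibrium if it has rank four and its linearized dynamics have two nonzero eigenvalues whose ratio is not real. Let $e(h)$ be the number of components that are exceptional at $p^*$.

**Theorem 2.** *Consider any network constant-sum game with charges that has an interior Nash equilibrium.*

*(a) For all analytic regularizers, $N(h)\ge d-r+c+e(h)$.*

*(b) For almost every $h$,*
$$N(h)=d-r+c+e(h).$$
*For these $h$, if $e(h)=0$, then every analytic law is an analytic function of the linear laws and the energies $H_C$.*

*(c) A component is never exceptional if its charges all have one sign, or if each of its edges joins charges of opposite signs.*

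The linear laws reduce any such game to $r$ variables. In the symmetric networks of Nagarajan et al. (2020), with $L$ layers and $m$ actions, the block rows of $B$ within a layer are proportional. Hence $r\le L(m-1)$, which recovers their reduction.

We prove (a) and (c) in this section, and (b) in Section 4. At an interior equilibrium $q\in p^*+\ker B$, the linearization of (FTRL) is $JM$, where
$$M=\operatorname{diag}\big(\lambda_i\nabla^2h_i(q_i)^{-1}\big).$$
Let $\mathcal M$ be the space of complex, symmetric, block-diagonal matrices.

**Lemma 3.** *Let $r=2n$. For $M\in\mathcal M$ outside the zero set of a nonzero polynomial:*

*(i) $JM$ has $2n$ simple nonzero eigenvalues $\pm\mu_1,\dots,\pm\mu_n$;*

*(ii) $M\mapsto\mu$ is locally a holomorphic submersion.*

*If the network is connected, then also:*

*(iii) no block $w_i(M)$ of a local holomorphic eigenvector for one of these eigenvalues vanishes identically.*

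*Proof.* Since $(JM)^T=-MJ$, the characteristic polynomial of $JM$ has the form
$$X^{d-2n}(X^{2n}+\sigma_1X^{2n-2}+\dots+\sigma_n).$$
For diagonal $M$ we have $\sigma_k=\sum_{|T|=2k}\det J_T\prod_{a\in T}M_{aa}$, where $J_T$ is a principal submatrix.

A skew matrix of rank $2n$ has a nonsingular principal submatrix of that size. Expanding its Pfaffian repeatedly gives sets $T_1\subset\dots\subset T_n$ with $|T_k|=2k$ and $\det J_{T_k}\ne0$. Put $M_{aa}=t_k$ on $T_k\setminus T_{k-1}$, and $M_{aa}=0$ outside $T_n$. The lexicographically largest monomial of $\sigma_k$ is then $t_1^2\cdots t_k^2$. So the $\sigma_k$ are algebraically independent.

It follows that $\sigma_n$, the discriminant, and some maximal minor of the Jacobian of $\sigma$ are nonzero polynomials in $M$. This proves (i) and (ii).

For (iii), let $P$ be the set of agents whose block does not vanish identically. Choose $M$ such that $w_j(M)\ne0$ for all $j\in P$, and such that (i) holds for the submatrix $J_P$. Then the eigenvalue $\mu_0$ of $w(M)$ is a simple eigenvalue of $J_PM_P$, with eigenvector $w_P(M)$.

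Take any $f$ near $M_Pw_P(M)$ and put $w'=\mu_0^{-1}J_Pf$. Each $w'_j$ is close to the nonzero vector $w_j(M)$. Hence some $M'\in\mathcal M$ near $M$ satisfies $M'_Pw'=f$, and then $J_PM'_Pw'=\mu_0w'$. By simplicity, $w'$ is proportional to $w_P(M')$.

For $i\notin P$, the eigenvector equation for $w(M')$ now gives $\sum_{j\in P}J^{ij}f_j=0$. As $f$ ranges over an open set, $J^{ij}=0$ for all $j\in P$. Connectivity forces $P=V$. □

Call $\mu$ *nonresonant* if $k\cdot\mu\ne0$ for all nonzero $k\in\mathbb Z^n$. The map $h\mapsto M$ is a submersion into the real points of $\mathcal M$. Thus, for fixed $q$, almost every $h$ satisfies (i) and (ii) and has nonresonant $\mu$. In a connected network, almost every $h$ also has all the eigenvector blocks in (iii) nonzero.

Let $W=\operatorname{Im}B$. When (i) holds at $p^*$, we have $\mathbb R^d=\ker JM\oplus W$, and $\ker JM=\nabla^2h(p^*)\ker B$. Therefore
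$$z=\nabla h(q)+w,\qquad q\in p^*+\ker B,\quad w\in W,\tag{2}$$
defines local analytic coordinates, in which $q$ is an analytic function of the linear laws. We call a set of constant $q$ a *leaf*.

On a leaf the bracket $\{F,G\}=\nabla F^TJ\nabla G$ is nondegenerate. In a complex symplectic eigenbasis, chosen holomorphically in $M$, the energy is, up to a constant,
$$H=\sum_{j=1}^n\mu_jI_j+O(|w|^3),\qquad I_j=\zeta_j\eta_j,\tag{3}$$
with $\dot\zeta_j=\partial H/\partial\eta_j$ and $\dot\eta_j=-\partial H/\partial\zeta_j$. We use the following classical result.

**Theorem 4. Birkhoff normal form** (Birkhoff, 1927; Siegel, 1941; see Pérez-Marco, 2003, Section 1). *If $\mu$ is nonresonant, there is a formal symplectic change of variables, tangent to the identity, after which (3) and all its formal first integrals are series in $I_1,\dots,I_n$.*

In particular, there are formal integrals $I_j+O(|w|^3)$, and any two analytic integrals have zero bracket.

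### 3.3. The Case of Rank Four

The next lemma is due to Moser (1958) for a single Hamiltonian. We give the majorant argument because we need dependence on a parameter. For integer vectors, $|k|=\sum|k_j|$.

**Lemma 5.** *Let $n=2$, let (3) depend holomorphically on $q$, and suppose that $\mu_1,\mu_2$ are nonzero with nonreal ratio at $q_0$. Then there are two first integrals $I_j+O(|w|^3)$, holomorphic in $(q,w)$ near $(q_0,0)$.*

*Proof.* For $q$ near $q_0$ we have $|k\cdot\mu|\ge\delta|k|$, with a uniform $\delta>0$. Give $\zeta^\alpha\eta^\beta$ the weight $\alpha-\beta$. Write $u=(\zeta,\eta)$, and let $k^a$ be the weight of $u_a$. The equations of motion are
$$\dot u_a=(k^a\cdot\mu)u_a+f_a(u),\qquad f_a=O(|u|^2).$$
The operator $E_j=\zeta_j\partial_{\zeta_j}-\eta_j\partial_{\eta_j}$ multiplies a term of weight $k$ by $k_j$.

By the Poincaré–Dulac theorem (Arnold, 1988), a formal substitution $u+\psi(u)$ makes each $\dot u_a$ equal to $u_a$ times a series in $I$. We may take $\psi_a=O(|u|^2)$ with no term of weight $k^a$. The new vector field preserves weights, so by nonresonance its formal integrals are series in $I$.

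Theorem 4 supplies two integrals with leading terms $I_1$ and $I_2$. Inverting these series shows that $I_1,I_2$ are themselves integrals. The new field is therefore $\sum_j(\mu_j+\nu_j(I))E_j$ with $\nu(0)=0$, and
$$\Big(\sum_j\mu_jE_j-k^a\cdot\mu\Big)\psi_a+(k^a\cdot\nu)u_a=f_a(u+\psi)-\sum_j\nu_jE_j\psi_a.$$
This determines $\psi$ and $\nu$ degree by degree, holomorphically in $q$.

Let a hat denote taking absolute values of coefficients, setting all variables equal to $\tau$, and summing components. Let $\preceq$ compare coefficients. The terms of weight $k^a$ give $\tau\hat\nu\preceq\hat f(\tau+\hat\psi)$. For any other weight $k$, the divisor $(k-k^a)\cdot\mu$ has modulus at least $\delta\max(1,|k|/2)$. This absorbs the factor produced by $E_j$, so
$$\hat\psi\preceq C_0\big(\hat f(\tau+\hat\psi)+\hat\nu\hat\psi\big).$$
By Cauchy's estimates for $f$, the series $Y=\hat\psi/\tau+\hat\nu$ satisfies
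$$Y\preceq C_1\Big(\frac{\tau(1+Y)^2}{1-C_1\tau(1+Y)}+Y^2\Big),\qquad Y(0)=0,$$
with $C_1$ independent of $q$.

The corresponding equation has an analytic solution by the implicit function theorem. That solution dominates $Y$ by induction on the degree. Hence $\psi$ converges uniformly in $q$, and the new $I_1,I_2$ are the required integrals. □

*Proof of Theorem 2(a) and (c).* Components evolve separately. The differential of $H_C$ along $W$ vanishes only where $C$ is at rest. So the linear laws and the energies are $d-r+c$ independent laws.

For an exceptional component, use the coordinates (2) for that component alone and apply Lemma 5. Taking real and imaginary parts gives two real laws that are independent along the leaves, in place of one. This proves (a).

If the charges have one sign, $M$ is definite, so $JM$ is similar to a skew matrix and has imaginary spectrum. If every edge joins opposite signs, $B|\Lambda|^{-1}$ is symmetric. Then $JM$ is a symmetric matrix times a positive definite one, and has real spectrum. This proves (c). □

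**Remark 3.** Exceptional components exist. Put four two-action agents on a path, with a common-payoff matching game on the first edge and Matching Pennies on the other two. The charges are $(-1,1,1,1)$, and $\det B=B^{12}B^{21}B^{34}B^{43}<0$. Hence $\mu_1^2$ and $\mu_2^2$ are real with opposite signs. This game has a second local law for *all* analytic regularizers, including those of the replicator dynamics, although it has no linear law.

## 4. Resonances and the Absence of Further Laws

The main step toward Theorem 2(b) concerns one leaf of one component.

**Proposition 6.** *Let the network be connected, of rank $2n\ge4$, and fix an interior equilibrium $q$. For almost every $h$, either the network is exceptional at $q$, or every analytic first integral $F$ of (3) near $w=0$ satisfies $dF\wedge dH=0$.*

Fix a profile $h_0$ at which the network is not exceptional, (i) and (ii) hold, $\mu$ is nonresonant, and all eigenvector blocks are nonzero. By Lemma 3 and separability, it suffices to prove the conclusion for almost every $h$ near $h_0$. We let $h$ vary in a complex neighborhood of $h_0$, defining $\phi_i$ by the local holomorphic Legendre transform.

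### 4.1. A Family of Complex Periodic Orbits

Put $H^\epsilon(w)=\epsilon^{-2}H(\epsilon w)$, which is holomorphic also at $\epsilon=0$. Make the symplectic substitution
$$\zeta_1=e^s,\qquad\eta_1=I_1e^{-s},\qquad|\operatorname{Re}s|<1,$$
and let $u=(\zeta_j,\eta_j)_{j\ge2}$. Solve $H^\epsilon=\mu_1$ in the form $I_1=1-K(s,u;h,\epsilon)$. With $s$ as time, the motion on this level has the $2\pi\mathrm i$-periodic Hamiltonian $K$.

At $\epsilon=0$ we have $K=\sum_{j\ge2}(\mu_j/\mu_1)I_j$. The solution $u=0$ has multipliers $e^{\pm2\pi\mathrm i\mu_j/\mu_1}$. At $h_0$ these are distinct and different from $1$. By the implicit function theorem, it continues to a periodic solution that is holomorphic in $(h,\epsilon)$.

Translate this solution to $u=0$. Then apply the Floquet transformation given by a symplectic eigenbasis of its monodromy matrix, chosen holomorphically in that matrix. Both changes can be taken to be the identity at $\epsilon=0$. Dropping terms independent of $u$, we obtain
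$$K=\sum_{j\ge2}\rho_j(h,\epsilon)I_j+K_3+K_4+\cdots,\qquad\rho_j(h,0)=\mu_j/\mu_1,\tag{4}$$
where $K_j$ has degree $j$ in $u$.

Give $e^{l_1s}\zeta^\alpha\eta^\beta$ the *weight* $l=(l_1,l')$, where $l'=\alpha-\beta$. The operator $\mathcal L=\partial_s+\{\cdot,\sum\rho_jI_j\}$ multiplies this monomial by
$$\delta_l(h,\epsilon)=l_1+l'\cdot\rho(h,\epsilon).$$

By (ii), $(\rho,\epsilon)$ extends to holomorphic coordinates $(\rho,\tau,\epsilon)$ near $(h_0,0)$, with $\tau$ in a Banach space. Let $\Omega$ be a small product of balls in these coordinates. We choose it so that the eigenvector blocks stay nonzero, and so that $\delta_l$ has no zero for $l\ne0$ with $|l'|\le2$. Each nonempty set
$$\Gamma_k=\{\delta_k=0\}\cap\Omega,\qquad k\ne0,$$
is a hyperplane section in these coordinates. It is therefore a connected manifold, and it meets $\epsilon=0$.

Let $k$ be a primitive integer vector with $\Gamma_k\neq\emptyset$, so that $|k'|\ge3$. For $j=3,\dots,|k'|-1$, remove the terms of nonzero weight from $K_j$ by a *Birkhoff step*. This is the time-one flow in $u$ of the polynomial obtained by dividing each such term by its $\delta_l$. Since $\rho$ is bounded, all but finitely many of these divisors have modulus at least $1$ on $\Omega$. So the Fourier series converge, and the only singularities are poles of finite order on finitely many $\Gamma_l$ with $|l'|<|k'|$.

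Exactly one monomial $\mathfrak m_k$ has weight $k$ and degree $|k'|$ in $u$. Let $\gamma_k(h,\epsilon)$ be its coefficient after these steps. Note that $\gamma_k(h,0)=0$.

### 4.2. The Influence of a Single Agent

A *one-agent form* is a linear function
$$\xi(w)=\langle\alpha,w_i\rangle=\sum_{j=1}^n(a_j\zeta_j+b_j\eta_j).$$
The eigenvector blocks are nonzero, so for every agent $i$ and generic $\alpha$, all $a_j$ and $b_j$ are nonzero. Given $h$, $\xi$ and $m\ge3$, let $\partial_t$ denote differentiation with respect to $h_i$ in the fixed direction
$$-\lambda_i^{-1}\big\langle\nabla^2h_i(q_i)\alpha,\ p_i-q_i\big\rangle^m.\tag{5}$$

**Lemma 7.** *Let $\tilde K$ be obtained from (4) by finitely many Birkhoff steps whose divisors are nonzero at $(h,0)$. Then $\partial_t\tilde K$ is divisible by $\epsilon^{m-2}$ near $(h,0)$. If $\delta_l(h,0)=0$, then at $(h,0)$ the terms of weight $l$ and positive degree in $\epsilon^{2-m}\partial_t\tilde K$ agree with those of*
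$$R=\mu_1^{-1}\Big(a_1e^s+b_1\Big(1-\sum_{j\ge2}\rho_jI_j\Big)e^{-s}+\sum_{j\ge2}(a_j\zeta_j+b_j\eta_j)\Big)^m.$$

*Proof.* The polynomial (5) vanishes to order $m\ge3$ at $q_i$, so it does not affect the coordinates in (3). Adding $tg$ to $h_i$ changes $\phi_i$ at the rate $-g(\nabla\phi_i)$. Hence $\partial_tH=O(|w|^m)$ for all nearby profiles, and $\partial_tH=\xi^m+O(|w|^{m+1})$ at $h$.

Differentiating $H^\epsilon=\mu_1$ shows that the original $K$, before any change of $u$, satisfies $\partial_tK=O(\epsilon^{m-2})$. At $h$ the leading term is $\epsilon^{m-2}R$.

Let $\Psi$ be the composite of the translation, the Floquet transformation and the Birkhoff steps. Each depends holomorphically on the Hamiltonian to which it is applied, so $\partial_t\Psi=O(\epsilon^{m-2})$. This proves the divisibility.

The map $\Psi$ is symplectic in $u$, periodic in $s$, and equal to the identity at $\epsilon=0$. The coefficient of $\epsilon^{m-2}$ in $\partial_t\Psi$ is thus the Hamiltonian vector field of a periodic function $\chi(s,u)$. The transformation rule for time-dependent Hamiltonians gives, up to terms independent of $u$,
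$$\partial_t\tilde K=\epsilon^{m-2}(R-\mathcal L\chi)+O(\epsilon^{m-1}).$$
At $(h,0)$, the function $\mathcal L\chi$ has no terms of weight $l$. □

The next lemma shows that, typically, no resonant coefficient vanishes. Fix a ball $U$ around $h_0$ and a disc $\mathbb D$ around $0$ with $U\times\mathbb D\subset\Omega$.

**Lemma 8.** *For almost every real $h\in U$ the following holds. If $k$ is primitive, $\epsilon\in\mathbb D$ and $\delta_k(h,\epsilon)=0$, then $\delta_l(h,\epsilon)\ne0$ for all $l\neq0$ with $|l'|<|k'|$, and $\gamma_k(h,\epsilon)\neq0$.*

*Proof.* Fix a primitive $k$ with $\Gamma_k\ne\emptyset$. None of the vectors $l$ in the statement is proportional to $k$. So there is a point $(h_1,0)\in\Gamma_k$, with $h_1$ possibly complex, that lies on none of the corresponding $\Gamma_l$.

Apply Lemma 7 there, with $m=|k|$ and all $a_j,b_j$ nonzero. The monomial $\mathfrak m_k$ is divisible by no $I_j$. To obtain it from $R$, exactly $|k'|$ factors must supply the variables $u$, and the other $|k_1|$ factors must all supply the same exponential. Its coefficient is therefore
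$$\frac{m!}{\mu_1\prod_j|k_j|!}\prod_{k_j>0}a_j^{k_j}\prod_{k_j<0}b_j^{-k_j}\ne0.$$

By (ii), there is a direction $\partial_\sigma$ in $h$ with $\partial_\sigma\delta_k(h_1,0)\ne0$. Since $\gamma_k(\cdot,0)=0$, we have $\partial_\sigma\gamma_k(h_1,0)=0$. Consequently
$$\epsilon^{2-m}\big(\partial_t\gamma_k\,\partial_\sigma\delta_k-\partial_\sigma\gamma_k\,\partial_t\delta_k\big)$$
is holomorphic and nonzero at $(h_1,0)$. So $d\gamma_k$ and $d\delta_k$ are independent at nearby points of $\Gamma_k$ with $\epsilon\ne0$. In particular, $\gamma_k\not\equiv0$ on $\Gamma_k$.

Multiply $\gamma_k$ by high powers of the finitely many $\delta_l$, $0<|l'|<|k'|$, that have zeros in $\Omega$. This gives a holomorphic function $\Delta$ on $\Omega$ that vanishes wherever $\gamma_k$ or one of these $\delta_l$ does. As $\Gamma_k$ is connected, $\Delta$ vanishes on no open subset of it.

It remains to show that almost no real $h$ admits a common zero of $\delta_k$ and $\Delta$. Let $(h_2,\epsilon_2)\in U\times\mathbb D$ be one, with $h_2$ real and nonresonant. Then $\delta_k(h_2,0)\ne0$, so some small circle around $\epsilon_2$ avoids the zeros of $\delta_k(h_2,\cdot)$. For $h$ near $h_2$, let $\epsilon_j(h)$ be the zeros of $\delta_k(h,\cdot)$ inside this circle, with multiplicity. By the residue theorem, the symmetric function
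$$\Pi(h)=\prod_j\Delta(h,\epsilon_j(h))$$
is holomorphic.

On the open set where the number of distinct zeros is maximal, the $\epsilon_j$ are locally holomorphic and their graphs are open in $\Gamma_k$. Hence $\Pi\not\equiv0$, and its real zero set is negligible. This zero set contains every $h$ near $h_2$ that admits a common zero inside the circle. Countably many such neighborhoods suffice, and there are countably many $k$. □

The last lemma ensures that resonances occur. It is the only place where we use that the network is not exceptional.

**Lemma 9.** *For almost every real $h$ near $h_0$, there is $\kappa\in\mathbb R^{n-1}$ such that $\kappa\cdot\rho(h,\epsilon)$ is real at $\epsilon=0$ and is not constant in $\epsilon$.*

*Proof.* Suppose first that $\rho(h_0,0)$ is real. The spectrum then lies on a line invariant under conjugation, which is the real or the imaginary axis. The nonzero eigenvalues are simple, and the spectrum is symmetric about both axes. So they stay on that axis for nearby real $h$. In this case take any constant $\kappa\ne0$.

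Otherwise $n\ge3$. Choose $\kappa\ne0$ orthogonal to $\operatorname{Im}\rho(h,0)$ and depending analytically on $M$.

In both cases, the coefficient of $\epsilon^2$ in $\kappa\cdot\rho$ is analytic in $h$. We show that it is not identically zero. Apply Lemma 7 at $h_0$ with $m=4$ and $l=0$, and put $\theta_j=a_jb_j$. The coefficient of $I_j$ in $R$ is $\mu_1^{-1}(24\theta_1\theta_j-12\rho_j\theta_1^2)$. The direction (5) leaves $\kappa$ unchanged, so the derivative of our coefficient is
$$12\mu_1^{-1}\,\theta_1\sum_{j\ge2}\kappa_j(2\theta_j-\rho_j\theta_1).\tag{6}$$

The sum is a nonzero linear function of $\theta\in\mathbb C^n$. Adding $t\xi^2$ to $\frac12w^TMw$ moves $\mu$ at the rate $2\theta$, and squares of one-agent forms span all variations of $M$. By (ii), the vectors $\theta$ therefore span $\mathbb C^n$.

So for some agent the sum in (6) is a nonzero quadratic polynomial in $\alpha$. For the same agent $\theta_1\not\equiv0$, because her eigenvector blocks are nonzero. Hence (6) is nonzero for some real $\alpha$. □

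### 4.3. Completing the Count

*Proof of Proposition 6.* Take a real nonresonant $h$ that satisfies Lemmas 8 and 9, and let $F$ be an analytic first integral. Restrict $F(\epsilon w)$ to the level $H^\epsilon=\mu_1$, and express it in the coordinates of (4). For $\epsilon$ in a small disc, this gives a holomorphic function $f(s,u,\epsilon)$, periodic in $s$, with
$$\partial_sf+\{f,K\}=0.\tag{7}$$

Suppose that $f$ depends on $u$. Let $f_\ell$ be its nonzero homogeneous part of lowest positive degree. Then $\mathcal Lf_\ell=0$. By nonresonance, no $\delta_l(h,\cdot)$ with $l\neq0$ vanishes identically. So $f_\ell$ has weight zero:
$$f_\ell=P(I_2,\dots,I_n;\epsilon).$$

Let $k$ be primitive with $\delta_k(h,\epsilon_*)=0$. By Lemma 8, we may perform the Birkhoff steps for $k$ when $\epsilon$ is near $\epsilon_*$. They leave $f_\ell$ unchanged. The terms of degree $\ell+j$ in (7) read
$$\mathcal Lf_{\ell+j}+\sum_{a=3}^{j+2}\{f_{\ell+j+2-a},K_a\}=0.$$
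All $K_a$ with $a<|k'|$ now have weight zero. By induction, so do all $f_{\ell+j}$ with $j<|k'|-2$. For $j=|k'|-2$, the terms of weight $k$ give
$$\delta_k\,f^{[k]}_{\ell+j}=-\gamma_k\{P,\mathfrak m_k\}=\gamma_k\,(k'\cdot\nabla_IP)\,\mathfrak m_k,$$
where $f^{[k]}_{\ell+j}$ is the part of weight $k$. At $\epsilon_*$ the left side vanishes and $\gamma_k\ne0$. Hence
$$k'\cdot\nabla_IP(\,\cdot\,;\epsilon_*)=0.\tag{8}$$

Take $\kappa$ from Lemma 9, and a small closed disc around $0$ on which $f$ is defined. Let $\tilde\kappa$ be any rational vector close enough to $\kappa$. By Rouché's theorem, the values of $\tilde\kappa\cdot\rho(h,\cdot)$ on this disc include a real interval. Each rational value in the interval gives a different point $\epsilon_*$ and a primitive $k$ with $\delta_k(h,\epsilon_*)=0$ and $k'$ proportional to $\tilde\kappa$.

By (8), $\tilde\kappa\cdot\nabla_IP$ vanishes for infinitely many $\epsilon$ in the closed disc, and hence identically. The vectors $\tilde\kappa$ span $\mathbb R^{n-1}$. So $P$ does not depend on $I$, which contradicts $\ell\ge1$.

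Thus $f$ is independent of $u$, and by (7) also of $s$. The points $\epsilon w$ with $\epsilon\ne0$ fill an open set. On it, both $F$ and $H=\mu_1\epsilon^2$ are locally functions of $\epsilon$ alone. So $dF\wedge dH=0$ there, and near the origin by analyticity. □

*Proof of Theorem 2(b).* Fix a countable dense set $\mathcal Q$ of interior equilibria that contains $p^*$. For almost every $h$ and all $q\in\mathcal Q$, the whole game satisfies (i) with nonresonant $\mu$, and the conclusion of Proposition 6 holds for each component of rank at least four.

Take finitely many analytic laws. Work in the coordinates (2), with $w=(w_C)_C$, on a small product neighborhood. By the first paragraph of the proof of Lemma 9, components that are not exceptional at $p^*$ remain so at nearby $q$.

On a leaf with $q\in\mathcal Q$, each law $F$ satisfies $\{F,H_C\}=0$ by Theorem 4. So, with the other components frozen, $F$ is a first integral of component $C$. Write $d_C$ for the differential in $w_C$.

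- If $C$ is not exceptional, then $d_CF\wedge d_CH_C=0$. For $r_C\ge4$ this is Proposition 6. For $r_C=2$ it restates $\{F,H_C\}=0$.
- If $C$ is exceptional, Theorem 4 applied to $C$ shows that the $d_CF$ span an isotropic subspace. Its dimension is at most two.

By continuity, both statements hold for all nearby $q$. At a generic point, the differentials of the laws along the leaf therefore span at most $c+e(h)$ dimensions. Leaves have codimension $d-r$, so $N(h)\le d-r+c+e(h)$. Part (a) gives equality.

Now let $e(h)=0$. By the analytic Morse lemma with parameters, we may change each $w_C$ so that $H_C=H_C(q,0)+Q_C(w_C)$, with $Q_C$ a signed sum of squares. The equation $d_CF\wedge dQ_C=0$ says that $F$ is annihilated by the infinitesimal rotations of $Q_C$. In dimension at least two, the polynomials with this property are the polynomials in $Q_C$.

So the Taylor series of $F$ is a series in $q-p^*$ and the $Q_C$. Restricting each $w_C$ to a coordinate axis shows that this series converges. Finally, $q$ and $H_C(q,0)$ are analytic functions of the linear laws. □

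## 5. Periodic Orbits

Theorem 6 of Nagarajan et al. (2020) shows that almost all orbits are periodic in symmetric two-layer networks with two actions and charges of one sign. Those games have $r\le2$. We show that this rank condition is the exact dividing line.

**Theorem 10.** *Suppose all charges have the same sign. If $r\le2$, then for all regularizers every orbit is periodic or stationary. If $r\ge4$, then for almost every $h$ the nonperiodic orbits fill a set of positive measure.*

*Proof.* We may assume that the charges are positive. The case $r=0$ is trivial. If $r=2$, each orbit lies in a plane $z+W$. On this plane $H$ is convex and $C^1$, and it is coercive because $p^*$ is interior. The rest points are its minimizers. Every other level set is a closed convex curve without rest points, hence a periodic orbit.

Let $r\ge4$, and take $h$ satisfying (i) with $\mu$ nonresonant at $p^*$. By analyticity, almost all nearby leaves are nonresonant. By Fubini's theorem, it suffices to show that on such a leaf the periodic points near $w=0$ have measure zero.

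Suppose not, and let $\Phi$ be the flow. The analytic set $\{(w,T):T>0,\ \Phi_T(w)=w\}$ is a countable union of analytic manifolds. By Sard's theorem, one of them projects submersively at some point. So $\Phi_{T(w)}(w)=w$ on an open set, with $T$ analytic. Pulling back the symplectic form gives $dT\wedge dH=0$, as in Gordon (1969). Small energy levels are connected analytic spheres. Hence $\Phi_{T(E)}$ is the identity on the entire level $H=E$, for all $E$ in an interval.

By Lyapunov's center theorem (Siegel & Moser, 1971), the small levels carry a family of periodic orbits that is analytic in the amplitude. One of their multipliers is analytic in the amplitude and equals $e^{2\pi\mathrm i\mu_2/\mu_1}$ at amplitude zero. On our interval this multiplier is a root of unity, so it is constant. Then $\mu_2/\mu_1$ is rational, a contradiction. □

## 6. Discussion

We close with the scope of Theorem 2.

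**Special regularizers:** "Almost every" cannot be replaced by "every". Let five agents on a ring play Matching Pennies, each trying to match her successor and to mismatch her predecessor. Here $d=5$, $r=4$ and $c=1$, so typically there are two laws. With $\pi_i=p_i-\frac12$, the replicator dynamics are, up to a change of time scale,
$$\dot\pi_i=(\tfrac14-\pi_i^2)(\pi_{i+1}-\pi_{i-1}).$$
This is the modified Volterra lattice (cf. Hirota, 1973). It conserves $\sum_i\pi_i\pi_{i+1}$, whose derivative telescopes. On the leaf $\sum z_i=0$, the quadratic part of this law is not proportional to that of $H$, so it is a third independent law. By Theorem 2, almost every small perturbation of the entropies brings the count back to two. We do not determine the exact count for a prescribed regularizer.

**Local and global laws:** The upper bound also applies to laws analytic on the whole interior of the strategy space. It says nothing about laws of lower regularity. The extra law of an exceptional component is constructed only near the equilibrium, and we do not know when it extends.

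**Mechanism design:** Suppose a designer wants analytic laws that survive small changes in the regularizers. Theorem 2 leaves three options: lower the rank, disconnect the network, or use exceptional components. Symmetry between agents helps only through these three.

## 7. Conclusion

How much order does a network game impose on its learners? For typical regularizers, the number of analytic conservation laws is determined by the dimension, the rank, the components, and an eigenvalue test in rank four. When no component passes that test, the energies and the linear laws generate every analytic law. Finding the corresponding count for harmonic games that are not network games remains open.

## References

Alishah, H. N. and Duarte, P. Hamiltonian evolutionary games. *Journal of Dynamics and Games*, 2, 2015.

Arnold, V. I. *Geometrical Methods in the Theory of Ordinary Differential Equations*. Springer, 2nd edition, 1988.

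Bailey, J. P. and Piliouras, G. Multi-agent learning in network zero-sum games is a Hamiltonian system. In *AAMAS*, 2019.

Birkhoff, G. D. *Dynamical Systems*. American Mathematical Society, 1927.

Gordon, W. B. On the relation between period and energy in periodic dynamical systems. *Journal of Mathematics and Mechanics*, 19, 1969.

Hirota, R. Exact N-soliton solution of nonlinear lumped self-dual network equations. *Journal of the Physical Society of Japan*, 35, 1973.

Hofbauer, J. Evolutionary dynamics for bimatrix games: A Hamiltonian system? *Journal of Mathematical Biology*, 34, 1996.

Legacci, D., Mertikopoulos, P., Papadimitriou, C., Piliouras, G., and Pradelski, B. No-regret learning in harmonic games: Extrapolation in the face of conflicting interests. In *NeurIPS*, 2024.

Marcotte, S., Gribonval, R., and Peyré, G. Abide by the law and follow the flow: Conservation laws for gradient flows. In *NeurIPS*, 2023.

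Mertikopoulos, P., Papadimitriou, C., and Piliouras, G. Cycles in adversarial regularized learning. In *SODA*, 2018.

Moser, J. Nonexistence of integrals for canonical systems of differential equations. *Communications on Pure and Applied Mathematics*, 8, 1955.

Moser, J. On the generalization of a theorem of A. Liapounoff. *Communications on Pure and Applied Mathematics*, 11, 1958.

Nagarajan, S. G., Balduzzi, D., and Piliouras, G. From chaos to order: Symmetry and conservation laws in game dynamics. In *ICML*, 2020.

Ota, T. and Fujimoto, Y. The Hamiltonian of poly-matrix zero-sum games. *arXiv:2505.12609*, 2025.

Pérez-Marco, R. Convergence or generic divergence of the Birkhoff normal form. *Annals of Mathematics*, 157, 2003.

Poincaré, H. *Les méthodes nouvelles de la mécanique céleste*, volume 1. Gauthier-Villars, 1892.

Siegel, C. L. On the integrals of canonical systems. *Annals of Mathematics*, 42, 1941.

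Siegel, C. L. and Moser, J. *Lectures on Celestial Mechanics*. Springer, 1971.
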